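# Lossless multipliers for completely reducible uncertainty groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh, Mao, Chen, Qiu and Khong found four uncertainties against which a feedback loop is robust only if a multiplier of a matching structure exists, and asked for a description that unifies and extends them. We model an uncertainty as a group of complex matrices acting on the loop signals, and its multipliers as the Hermitian forms that the group preserves. We call the group lossless if, for every division of the signals into inputs and outputs, each uniformly robustly stable loop has an invariant separating multiplier. We classify the lossless groups among those that are completely reducible, are not irreducible, and preserve a nonsingular Hermitian form. Such a group is lossless exactly when it satisfies an orbit condition and its block structure belongs to one of four explicit families. For compact groups the orbit condition is also made explicit. In particular, four independent full unitary blocks are lossless and five are not, whereas two independent gains already fail. For connected lossless groups and stable linear time-invariant systems, the multiplier can be chosen rational.

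## I. Introduction

A standard way to prove that a feedback loop is stable is to find a quadratic form, called a multiplier, that takes opposite signs on the graphs of its two components. Iwasaki and Hara [1] showed that a stable loop of two matrices always has such a form. For an uncertain loop one would like to know more, namely in which structured class the multiplier can be found.

Ringh, Mao, Chen, Qiu and Khong [2] answered this for four uncertainties. Robustness to positive scaling or to congruence leads to multipliers with zero diagonal blocks. Robustness to scalar rotation or to unitary factors leads to multipliers with zero off-diagonal blocks. Each case has its own proof. Their paper ends by asking what happens for block-diagonal uncertainty, and whether a general description relates the structure of an uncertainty to that of its multipliers.

The four uncertainties are groups, and in each case the multipliers are the Hermitian forms that the group preserves. The general question is therefore: *for which groups does robust stability imply the existence of an invariant multiplier?* Theorem III.1 answers it for every group that is completely reducible, is not irreducible, and preserves a nonsingular Hermitian form. The first assumption holds for any group closed under conjugate transposition, and the second for any group that does not mix inputs with outputs. Without the third, no invariant multiplier separates any loop strictly. Robust stability is understood to be uniform over the group, which is automatic for compact groups, and the implication is required for every input–output division of the signals.

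The answer consists of an orbit condition and four families of block structures. It contains the four matrix theorems of [2] for uniformly stable loops, and it gives further exact tests. Examples are four unitary blocks distributed over the two sides of the loop, and a congruence on some channels combined with unitary factors on the others. It also shows that gain and phase are not interchangeable. Two congruence blocks and four unitary blocks both have four-parameter multipliers, but only the latter are lossless.

The closest earlier classifications concern the structured singular value. With $S$ repeated complex scalars and $F$ full blocks, its scaling bound is exact for all matrices precisely when $2S+F\le 3$ [3], [4]. The counterpart with real scalars is due to Meinsma, Shrivastava and Fu [5]. See [6] for real matrices, [7] for repeated full blocks, and [8] for structured phase bounds. These works place one matrix in feedback with a prescribed set of block-diagonal perturbations. Here both components are arbitrary, the group may be unbounded, and no block structure is prescribed. Robustness to unitary similarity is characterized by separation of Davis–Wielandt shells [9], [10], and this is essentially the definite case of our fourth family.

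Several tools are borrowed. The block decomposition is the one underlying Howe's dual pairs [11]. The rank-one decompositions adapt arguments of Rantzer [12] and of [5], and the rank bound is of the kind due to Barvinok and Pataki [13], [14]. Counterexamples built on two-dimensional subspaces go back to Morton and Doyle; see [4, Sec. 9] and [6].

Section II describes the model and the invariant multipliers. Section III states the classification and its consequences, including those for linear time-invariant (LTI) systems. Section IV gives an example and Section V concludes. The longer proofs are in the Appendix.

## II. Background and notation

*Notation.* We write $j$ for the imaginary unit, $\mathbb T$ for the unit circle, and $\mathbb M_{a,b}$ for the complex $a\times b$ matrices. The invertible, Hermitian and unitary matrices of order $N$ are $\mathbb{GL}_N$, $\mathbb H_N$ and $\mathbb U_N$. A matrix $P\in\mathbb H_N$ is identified with the form $P(x)=x^*Px$.

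### A. Feedback loops with a group of uncertainties

A *pair* consists of two nonzero subspaces $X,Y\subset\mathbb C^N$ with $\dim X+\dim Y=N$. The negative feedback loop of $A\in\mathbb M_{m,n}$ and $B\in\mathbb M_{n,m}$ gives the pair
$$
X=\operatorname{range}\begin{bmatrix}I\\-A\end{bmatrix},\qquad Y=\operatorname{range}\begin{bmatrix}B\\I\end{bmatrix}. \tag{1}
$$
By Laplace expansion, every pair with $X\cap Y=\{0\}$ has this form after a permutation of the coordinates. Working with pairs thus amounts to allowing every division of the $N$ signals into inputs and outputs.

Let $\mathcal G$ be a subgroup of $\mathbb{GL}_N$. We insert $g\in\mathcal G$ between the two components, with disturbances $p,q$ on its two sides:
$$
x=gz+p,\qquad y=z+q,\qquad x\in X,\quad y\in Y. \tag{2}
$$
These equations are uniquely solvable if and only if $X\cap gY=\{0\}$. For the pair (1) and $g=\operatorname{diag}(g_1,g_2)$, this means $\det(I+Ag_1Bg_2^{-1})\ne0$.

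The pair is *uniformly robustly stable* if there is a constant $c$ such that, for all $g\in\mathcal G$, every solution of (2) satisfies
$$
\|x\|+\|y\|\le c(\|p\|+\|q\|). \tag{3}
$$
The *invariant multipliers* form the real vector space
$$
\mathcal M=\{P\in\mathbb H_N: g^*Pg=P\text{ for all }g\in\mathcal G\}.
$$
A multiplier $P$ *separates* the pair if
$$
P|_X\prec0,\qquad P|_Y\succ0. \tag{4}
$$
We call $\mathcal G$ *lossless* if every uniformly robustly stable pair is separated by some $P\in\mathcal M$. Finally, the *orbit cone* of $\mathcal G$ is
$$
\mathcal O(\mathcal G)=\operatorname{closure}\{(\zeta gz,z):\zeta\in\mathbb T,\ g\in\mathcal G,\ z\in\mathbb C^N\}.
$$

**Lemma II.1.** *Let $\mathcal G$ be a subgroup of $\mathbb{GL}_N$, and let $(X,Y)$ be a pair.*

*(a) The pair is uniformly robustly stable if and only if $\mathcal O(\mathcal G)\cap(X\times Y)=\{0\}$. This property persists under small perturbations of the pair. For compact $\mathcal G$, it is equivalent to $X\cap gY=\{0\}$ for all $g\in\mathcal G$.*

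*(b) A pair separated by some $P\in\mathcal M$ is uniformly robustly stable.*

*(c) Suppose that some nonsingular $P\in\mathcal M$ has exactly $\dim X$ negative eigenvalues. Then the pair is uniformly robustly stable if and only if $X'\cap gY'=\{0\}$ for all $g\in\mathcal G$ and all $(X',Y')$ in a neighborhood of $(X,Y)$.*

*Proof.* Inequality (3) says that the unit sphere of $X\times Y$ has positive distance from the set of all $(gz,z)$. The factor $\zeta$ makes no difference, since $\zeta X=X$. Part (a) now follows by compactness. Part (b) follows because $P(x)=P(y)$ for all $(x,y)\in\mathcal O(\mathcal G)$ and $P\in\mathcal M$.

In (c), necessity follows from (a). Conversely, let $(x,y)\ne0$ lie in $\mathcal O(\mathcal G)\cap(X\times Y)$. There are graphs $\Gamma_i=\{(\zeta_ig_iz,z):z\in\mathbb C^N\}$ converging to an $N$-dimensional subspace $\Gamma\subset\mathcal O(\mathcal G)$ that contains $(x,y)$. Choose convergent bases of the $\Gamma_i$, and use an affine chart of the Grassmannians around $(X,Y)$. The determinants that test whether $\Gamma_i$ meets $X'\times Y'$ nontrivially are polynomials $f_i(X',Y')$. They converge locally uniformly to the corresponding polynomial $f$ for $\Gamma$.

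We have $f(X,Y)=0$. Also $f\not\equiv0$, since the chart is dense and the pairs separated by $P$ form a nonempty open set. By Hurwitz's theorem, every neighborhood of $(X,Y)$ contains a zero of some $f_i$. ∎

### B. Invariant multipliers and block structure

**Assumption II.1.** *The space $\mathbb C^N$ is a direct sum of at least two irreducible $\mathcal G$-invariant subspaces, and $\mathcal M$ contains a nonsingular matrix.*

We use two kinds of blocks, each with a size $w$ and a multiplicity $k$. In the table, $J$ is diagonal with $w_+$ entries $1$ and $w_-$ entries $-1$, where $w_++w_-=w$.

| Block | Signal | Full group | Moment $\Phi_i$ | Weight |
|---|---|---|---|---|
| unitary, $\mathsf U_k^{w_+,w_-}$ | $x\in\mathbb M_{w,k}$ | $x\mapsto Ux$, $\ U^*JU=J$ | $x^*Jx$ | $k^2$ |
| congruence, $\mathsf C_k^{w}$ | $(u,v)\in\mathbb M_{w,k}^2$ | $(u,v)\mapsto(Tu,T^{-*}v)$, $\ T\in\mathbb{GL}_w$ | $u^*v$ | $2k^2$ |

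We do not distinguish between $J$ and $-J$. A unitary block is *definite* if $J=\pm I$. A block of either kind is *scalar* if $w=1$.

**Lemma II.2.** *Under Assumption II.1, there are coordinates in which $\mathbb C^N$ is a direct sum of blocks, $\mathcal G$ is contained in the product $\widehat{\mathcal G}$ of their full groups, and $\mathcal M$ consists of the forms*
$$
P(x)=\sum_i\operatorname{Re}\operatorname{tr}\big(H_i\Phi_i(x)\big). \tag{5}
$$
*Here $H_i$ is Hermitian for a unitary block and arbitrary for a congruence block. The form $P$ is nonsingular if and only if every $H_i$ is. The dimension $d$ of $\mathcal M$ is the total weight, and $d\ge2$.*

*Proof.* Invariance of $P$ means $Pg=g^{-*}P$. Since some invariant $P$ is nonsingular, each irreducible representation $\rho$ occurs as often as $\rho^{-*}$.

If the two are equivalent, Schur's lemma gives an invariant sesquilinear form that is nonsingular and unique up to a scalar. Its adjoint is also invariant, so it can be scaled to be Hermitian and then brought to the form $J$. The copies of $\rho$ form a unitary block. If the two are inequivalent, their copies together form a congruence block.

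By Schur's lemma there are no invariant forms other than (5). Finally, $d=1$ would mean that $\mathcal G$ is irreducible. ∎

We call the list of blocks the *structure* of $\mathcal G$. The groups $\mathcal G$ and $\widehat{\mathcal G}$ have the same invariant multipliers.

## III. Groups with lossless multipliers

### A. The classification

**Theorem III.1.** *Let $\mathcal G$ satisfy Assumption II.1. Then the following statements are equivalent:*

*(i) $\mathcal G$ is lossless;*

*(ii) for every uniformly robustly stable pair, some $P\in\mathcal M$ satisfies $P|_X\preceq0$ and $P|_Y\succeq0$, with at least one of the two restrictions definite;*

*(iii) $\mathcal O(\mathcal G)=\mathcal O(\widehat{\mathcal G})$, and the structure of $\mathcal G$ is of one of the following types.*

- *Type I: the total weight is at most 3.*
- *Type II: there is a definite unitary block with $\min(w,k)=1$, and the other blocks have total weight at most 3.*
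- *Type III: there is a scalar congruence block, or there are two scalar unitary blocks, and the other blocks have total weight at most 1.*
- *Type IV: there is only one block, it is unitary with $k=2$, and it is definite or has $w=2$.*

*Proof.* Clearly (i) implies (ii). Appendix B shows that (iii) implies (i), and Appendix C that (ii) implies (iii). ∎

Statement (ii) shows that the list does not grow when one inequality in (4) is relaxed, as it is in [1] and [2]. The orbit condition holds in particular when $\mathbb T\mathcal G=\widehat{\mathcal G}$.

**Example III.1.** The four uncertainties of [2] all satisfy $\mathbb T\mathcal G=\widehat{\mathcal G}$. They appear in the list as follows.

| Uncertainty | $g$ | Structure | Type | Multipliers |
|---|---|---|---|---|
| scaling | $\operatorname{diag}(tI,t^{-1}I)$, $t>0$ | $\mathsf C_n^1$ | III | $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ |
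| congruence | $\operatorname{diag}(T,T^{-*})$ | $\mathsf C_1^n$ | I | $\left[\begin{smallmatrix}0&hI\\\bar hI&0\end{smallmatrix}\right]$ |
| rotation | $\operatorname{diag}(e^{j\theta}I,I)$ | $\mathsf U_n^{1,0}+\mathsf U_m^{1,0}$ | III | $\operatorname{diag}(H_1,H_2)$ |
| unitary factors | $\operatorname{diag}(V,U)$ | $\mathsf U_1^{n,0}+\mathsf U_1^{m,0}$ | I | $\operatorname{diag}(\alpha I,\beta I)$ |

For the first two rows, [2] also treats some loops that are robustly but not uniformly stable. Those loops are outside Theorem III.1.

**Remark III.1.** Let $g=\operatorname{diag}(I,\Delta)$, where $\Delta$ is unitary with $S$ scalar blocks of multiplicity at least two and $F$ nonrepeated full blocks. The identity contributes one further scalar unitary block. The list then reduces to $2S+F\le3$, in agreement with [4].

### B. Multipliers for block-diagonal gain and phase uncertainty

The next two corollaries are instances of type II.

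**Corollary III.1.** *Let $A\in\mathbb M_{m,n}$ and $B\in\mathbb M_{n,m}$. Partition $\mathbb C^m$ and $\mathbb C^n$ into at most four blocks in total. Then the following statements are equivalent:*

*(i) $\det(I+UAVB)\ne0$ for all block-diagonal $U\in\mathbb U_m$ and $V\in\mathbb U_n$;*

*(ii) there are real diagonal matrices $D_1,D_2$, constant on each block, with $A^*D_1A\prec D_2$ and $B^*D_2B\prec D_1$.*

The number four cannot be increased. Item 5 of Appendix C gives a counterexample with five scalar blocks, $n=2$ and $m=3$.

**Corollary III.2.** *Let $A,B$ be square of order $n_1+n_2$. Let $\mathcal G$ consist of all $\operatorname{diag}(T,V,T^{-*},U)$ with $T\in\mathbb{GL}_{n_1}$ and $U,V\in\mathbb U_{n_2}$. The pair (1) is uniformly robustly stable if and only if it is separated by a multiplier*
$$
\begin{bmatrix}0&0&hI&0\\0&\alpha I&0&0\\\bar hI&0&0&0\\0&0&0&\beta I\end{bmatrix},\qquad h\in\mathbb C,\quad\alpha,\beta\in\mathbb R .
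$$

Thus a test that uses phase on one set of channels and gain on the others is exact. In contrast, none of the four types has two congruence blocks.

**Corollary III.3.** *A group that satisfies Assumption II.1 and has at least two congruence blocks is not lossless. This applies to independent positive gains, and to independent congruences, on two or more sets of channels.*

### C. Compact groups

For compact groups the orbit condition can be solved. Such a group is unitary in suitable coordinates, so all its blocks are definite unitary blocks. Adjoining the scalars $\mathbb T$ changes neither $\mathcal M$ nor the orbit cone.

**Corollary III.4.** *Let $\mathcal G$ be a closed subgroup of $\mathbb U_N$ that contains $\mathbb TI$ and is not irreducible. It is lossless if and only if its structure is of type I–IV and both of the following hold:*

*(a) the phases by which $\mathcal G$ acts on the scalar blocks can be prescribed independently;*

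*(b) for each block with $w\ge2$, some subgroup of $\mathcal G$ acts trivially on the other blocks and acts on this block as $SU(w)$ or, provided $k=1$ and $w$ is even, as a conjugate of the compact symplectic group $Sp(w/2)$.*

*Proof.* See Appendix D. ∎

### D. Multipliers for LTI systems

Let $G\in\mathbf{RH}_\infty^{m\times n}$ and $K\in\mathbf{RH}_\infty^{n\times m}$ be stable proper real-rational transfer matrices. Define $X(s),Y(s)$ by (1) with $A=G(s)$ and $B=K(s)$. For a constant $g\in\mathcal G$, the loop (2) is *stable* if
$$
\chi_g(s)=\det\left[\begin{bmatrix}I\\-G(s)\end{bmatrix}\quad g\begin{bmatrix}K(s)\\I\end{bmatrix}\right]
$$
has no zero in the closed right half-plane or at infinity. Let $T_g$ be its transfer matrix from $(p,q)$ to $(x,y)$.

**Theorem III.2.** *Let $\mathcal G\subset\mathbb{GL}_{n+m}$ be connected and lossless. Then the following statements are equivalent:*

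*(i) the loop is stable for every $g\in\mathcal G$, and $\sup_g\|T_g\|_\infty<\infty$;*

*(ii) $(I+GK)^{-1}\in\mathbf{RH}_\infty^{m\times m}$, and there is a rational $\Pi$, bounded on the imaginary axis, such that $\Pi(j\omega)$ belongs to $\mathcal M$ and separates $(X(j\omega),Y(j\omega))$ for all $\omega\in\mathbb R\cup\{\infty\}$.*

*Proof.* Under (i), the pair at each frequency is uniformly robustly stable, so it has a separating multiplier in $\mathcal M$. The inequalities (4) are open in the frequency and convex in $P$. A partition of unity on the circle $\mathbb R\cup\{\infty\}$ therefore gives a continuous separating multiplier. Approximating its coordinates in a basis of $\mathcal M$ by real-valued trigonometric polynomials in $(1-j\omega)/(1+j\omega)$ gives $\Pi$. Nominal stability is the case $g=I$.

Under (ii), no $\chi_g$ vanishes on the extended imaginary axis. Its winding number is then locally constant in $g$, and it is zero for $g=I$. Hence all the loops are stable. The union over $\omega$ of the unit spheres of $X(j\omega)\times Y(j\omega)$ is compact and disjoint from $\mathcal O(\mathcal G)$. So (3) holds with one constant at all frequencies. ∎

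## IV. A numerical example

We illustrate Corollary III.3. Let $g=\operatorname{diag}(D^{1/2},D^{-1/2})$ with $D=\operatorname{diag}(\tau_1,\tau_2)\succ0$, and take
$$
A=\begin{bmatrix}j&1\\-2+j&j\end{bmatrix},\qquad B=I_2 .
$$
Then
$$
\operatorname{Re}\big[(2-j)\det(I+AD^{1/2}BD^{1/2})\big]=2+\tau_1+\tau_2+\tau_1\tau_2 .
$$
A small perturbation of $A$ and $B$ changes these coefficients slightly and adds a small multiple of $\sqrt{\tau_1\tau_2}$. The expression stays positive, so the loop is uniformly robustly stable by Lemma II.1(c).

The invariant multipliers are $\left[\begin{smallmatrix}0&H\\H^*&0\end{smallmatrix}\right]$ with $H=\operatorname{diag}(\alpha_1-j\beta_1,\alpha_2-j\beta_2)$. Even with both inequalities in (4) relaxed, we need $H+H^*\succeq0$ and $HA+A^*H^*\succeq0$. This means $\alpha_i,\beta_i\ge0$ and
$$
4\beta_1\beta_2\ge(\alpha_1-2\alpha_2+\beta_2)^2+(\beta_1+2\beta_2+\alpha_2)^2,
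$$
which forces $H=0$. The loop tolerates all independent positive gains in its two channels, yet no invariant multiplier shows this.

## V. Conclusions

The gain and phase theorems of [2] are cases of one principle, that robustness to a group is certified by a form the group preserves. Under Assumption II.1 and for uniform robust stability, Theorem III.1 determines exactly when this principle holds. Irreducible groups, groups that are not completely reducible, and real signals are not covered. A group that is not lossless may also still admit an exact test for one particular input–output division, and we have not classified those divisions.

## Appendix

### A. A dual description of separation

Let $\Phi(x)\in\mathcal M^*$ be the functional $P\mapsto P(x)$. By (5), we may identify it with the list of block moments $(\Phi_i(x))_i$. For a Hermitian matrix $\xi$, put $\Phi(\xi)(P)=\operatorname{tr}P\xi$.

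A *mixed match* of two subspaces $X,Y$ consists of matrices $\xi,\eta\succeq0$, not both zero, with ranges in $X$ and $Y$ respectively, such that $\Phi(\xi)=\Phi(\eta)$. A *pure match* is a nonzero $(x,y)\in X\times Y$ with $\Phi(x)=\Phi(y)$. We use three observations.

1. A pair has no separating multiplier in $\mathcal M$ if and only if it has a mixed match. Indeed, the subspace $\{(-P|_X,P|_Y):P\in\mathcal M\}$ misses the positive definite cone exactly when it is orthogonal to a nonzero positive semidefinite element.
2. A mixed match with both $\xi\ne0$ and $\eta\ne0$ also excludes the multipliers in Theorem III.1(ii).
3. A pair without a pure match is uniformly robustly stable, by Lemma II.1(a).

The joint numerical range of two Hermitian forms is convex, by the Toeplitz–Hausdorff theorem. The same is true for three forms on a complex space of dimension at least three [15]. This has the following consequence.

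**Lemma A.1.** *Let $Q_1,\dots,Q_\nu$ be Hermitian forms on a complex space $S$, where $\nu\le2$, or $\nu=3$ and $\dim S\ge3$. If vectors $s^i\in S$, not all zero, satisfy $\sum_iQ_l(s^i)=0$ for every $l$, then the forms have a common zero in $S\setminus\{0\}$.*

### B. Proof of Theorem III.1: (iii) implies (i)

By Lemma II.1(a), we may assume $\mathcal G=\widehat{\mathcal G}$. The orbit cone is then the product of the orbit cones of the blocks. The following version of Witt's theorem describes what we need of these.

**Lemma A.2.** *For a unitary block, and for a congruence block with $k=1$, the orbit cone contains every $(x,y)$ with equal moments. For a scalar congruence block, it contains, for each $t\in[0,1]$, the subspace $\Gamma_t$ of all $((u,v),(u',v'))$ with*
$$
(1-t)u=tu',\qquad tv=(1-t)v' .
$$

*Proof.* Suppose $x^*Jx=y^*Jy$. The form $J\oplus(-J)$ vanishes on the column space of $\left[\begin{smallmatrix}x\\y\end{smallmatrix}\right]$. This space lies in a maximal isotropic subspace, which has dimension $w$. The maximal isotropic subspaces form a connected real-analytic manifold, namely a copy of $\mathbb U_w$. Those of the form $\{(Uz,z)\}$ make up the complement of a proper analytic subset, so they are dense. Each such $U$ satisfies $U^*JU=J$. This proves the claim for unitary blocks.

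Suppose $k=1$ and $u^*v=u'^*v'$. The vectors $(u,u')$ and $(v,-v')$ are orthogonal in $\mathbb C^{2w}$. Choose a $w$-dimensional subspace $L$ that contains the first and is orthogonal to the second. Approximate $L$ by graphs $\{(Tz,z)\}$ with $T$ invertible. Their orthogonal complements $\{(T^{-*}z,-z)\}$ converge to $L^\perp$, which gives the claim.

Finally, for $0<t<1$, the subspace $\Gamma_t$ is the graph of the action of $T=t/(1-t)$. The cases $t=0,1$ follow by taking limits. ∎

Now suppose that a uniformly robustly stable pair $(X,Y)$ has a mixed match $(\xi,\eta)$. We derive a contradiction. In types I, II and IV every congruence block has $k=1$, so by Lemma A.2 the pair has no pure match.

Write $\xi=\sum_{i=1}^r x^ix^{i*}$ and $\eta=\sum_{i=1}^r y^iy^{i*}$, with $x^i\in X$ and $y^i\in Y$. Replacing the $x^i$ by $\sum_lW_{il}x^l$, where $W\in\mathbb U_r$, does not change $\xi$. The same holds for the $y^i$. We call this *remixing*. The components of the $x^i$ in a scalar block are row vectors, and we stack them into an $r\times k$ matrix written in boldface.

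**Case 1: type II, where the distinguished block is scalar.** Give this block the index 0. The match gives $\mathbf x_0^*\mathbf x_0=\mathbf y_0^*\mathbf y_0$, so $\mathbf x_0=W\mathbf y_0$ for a unitary $W$. After remixing, every $(x^i,y^i)$ lies in
$$
S=\{(x,y)\in X\times Y:x_0=y_0\}.
$$
Let $\nu\le3$ be the total weight of the other blocks. They have $k=1$, so their total dimension is at least $\nu$. Since $\dim(X\times Y)=N$, it follows that $\dim S\ge\nu$. Apply Lemma A.1 to the forms $P(x)-P(y)$, with $P$ running through a basis of the multipliers of the other blocks. This gives a pure match, a contradiction.

**Case 2: type III.** We first split the match into vectors from a connected family of subspaces $S_t\subset X\times Y$.

Suppose there are two scalar unitary blocks, with indices 0 and 1. Remix as in Case 1, so that $\mathbf x_0=\mathbf y_0$. We also have $\mathbf x_1=W\mathbf y_1$ for a unitary $W$. Remixing both families by the same unitary matrix, we can make $W$ diagonal. Each $(x^i,y^i)$ then lies in one of the spaces
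$$
S_t=\{(x,y)\in X\times Y:x_0=y_0,\ x_1=ty_1\},\qquad t\in\mathbb T .
$$

Suppose instead there is a scalar congruence block. For $t\in[0,1]$, let $S_t$ consist of the $(x,y)\in X\times Y$ whose components in this block lie in $\Gamma_t$. The match gives $\mathbf u^*\mathbf v=\mathbf u'^*\mathbf v'$, where primes refer to the $y^i$. Thus the columns of $\left[\begin{smallmatrix}\mathbf v\\-\mathbf v'\end{smallmatrix}\right]$ are orthogonal to the column space $L$ of $\left[\begin{smallmatrix}\mathbf u\\\mathbf u'\end{smallmatrix}\right]$.

By the two-subspace theorem [16], the two summands of $\mathbb C^r\oplus\mathbb C^r$ have orthonormal bases $(e_i)$ and $(f_i)$ that split the space orthogonally into pieces of two kinds:

- planes $\operatorname{span}(e_i,f_i)$ with $t_ie_i+(1-t_i)f_i\in L$ and $(1-t_i)e_i-t_if_i\in L^\perp$, where $0<t_i<1$;
- lines $\mathbb Ce_i$ or $\mathbb Cf_i$, each contained in $L$ or in $L^\perp$.

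Remix to these bases. A plane gives $(x^i,y^i)\in S_{t_i}$. A line gives a vector $(x^i,0)$ or $(0,y^i)$ in $S_0\cup S_1$. After relabeling, the match again consists of vectors $(x^i,y^i)\in S_{t_i}$, not all zero.

In either situation, if there is no further block, then $S_t\subset\mathcal O(\mathcal G)$, a contradiction. Otherwise there is one further block, which is unitary with $k=1$ and size $w\ge1$. Let $\delta(x,y)$ be the difference between its moments at $x$ and at $y$. By Lemma A.2 and uniform robust stability, $\delta$ has no zero on $S_t\setminus\{0\}$.

The space $S_t$ is cut out by $N-w$ equations, so it is nonzero. The compact set $\{(t,s):s\in S_t,\ \|s\|=1\}$ therefore projects onto a connected set with connected fibers, and is itself connected. Hence $\delta$ has constant sign on it. This contradicts $\sum_i\delta(x^i,y^i)=0$.

**Case 3: the remaining structures.** These have $d\le4$. Choose $(\xi,\eta)$ to be an extreme point of the compact convex set of mixed matches with $\operatorname{tr}\xi+\operatorname{tr}\eta=1$. Let $E,F$ be the ranges of $\xi,\eta$, and let $\mathbb H(E)$ denote the Hermitian matrices with range in $E$.

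The kernel of the map
$$
\mathbb H(E)\times\mathbb H(F)\to\mathcal M^*,\qquad(\xi',\eta')\mapsto\Phi(\xi')-\Phi(\eta'),
$$
is $\mathbb R(\xi,\eta)$. Otherwise it would contain a nonzero element of total trace zero, contradicting extremality. Thus $(\dim E)^2+(\dim F)^2\le d+1\le5$. There is no pure match, so after possibly interchanging $X$ and $Y$ we have $\dim E=2$ and $\dim F\le1$. This leaves two possibilities.

(α) $F=\{0\}$. Every element of $\mathbb H(E)$ differs from some $xx^*$, $x\in E$, by a real multiple of $\xi$. Hence $\Phi(E)$ is a three-dimensional linear subspace. It avoids $\Phi(Y\setminus\{0\})$, so $d=4$. The subspace is the annihilator of some nonzero $P_0\in\mathcal M$. This form has no zero on $Y\setminus\{0\}$, so it is definite on $Y$.

(β) $\dim F=1$. Then $d=4$, and $\Phi:\mathbb H(E)\to\mathcal M^*$ is bijective. Let $C$ be the image of the positive semidefinite cone. Its boundary is $\Phi(E)$, and $\Phi(\eta)$ lies in its interior. The connected set $\Phi(Y\setminus\{0\})$ avoids the boundary, so it lies in the interior of $C$.

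Both possibilities require $d=4$, which settles type I.

*Structures with a definite block.* Let $Q\in\mathcal M$ be any nonzero positive semidefinite form. Then $Q$ is positive definite on $Y$. In (α), this holds because $\operatorname{tr}Q\xi=0$ makes $Q$ vanish on $E$, so that $Q$ is a multiple of $P_0$. In (β), it holds because $Q$ is a nonzero functional that is nonnegative on $C$.

We claim that $\dim X=2$. Choose a nonzero $y\in Y$ with $\Phi(\xi)\in\mathbb R\Phi(y)$. The forms $P\in\mathcal M$ with $P(y)=0$ make up a three-dimensional space, and they satisfy $\operatorname{tr}P\xi=0$. If $\dim X\ge3$, Lemma A.1 gives a nonzero $x\in X$ with $\Phi(x)=\lambda\Phi(y)$. Here $\lambda=Q(x)/Q(y)\ge0$, so $(x,\sqrt\lambda\,y)$ is a pure match. This proves the claim.

Consequently $\dim Y=N-2$, and every such $Q$ has a kernel of dimension at most two.

In type II, take for $Q$ the squared norm on the distinguished block. The other blocks have total weight three, so their total dimension is at least three. This is a contradiction.

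In the definite case of type IV, take $Q(y)=\|yh\|^2$, where $h\in\mathbb C^2$ is any nonzero vector. Its kernel has dimension $w$, so $w\le2$. As $Y\ne\{0\}$, we have $w=2$. Then $Y$ is a two-dimensional space of $2\times2$ matrices, and it contains a nonzero singular matrix. This contradicts the definiteness of $Q$ for a suitable $h$.

*The indefinite case of type IV.* Here the signals are $2\times2$ matrices and $\Phi(x)=x^*Jx\in\mathbb H_2$, with $J=\operatorname{diag}(1,-1)$. The moment vanishes on the two-dimensional space of matrices with equal rows. Neither $X$ nor $Y$ meets this space nontrivially, so both have dimension two and $X=E$.

Choose rank-one matrices $x_0\in X$ and $y_0\in Y$. Their moments are nonzero and semidefinite. No moment is definite, since $\det\Phi(x)=-|\det x|^2$. We will find $H\in\mathbb H_2$ of rank one such that $\operatorname{tr}(H\Phi(\cdot))$ is definite on $Y$.

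In (α), let $H$ represent $P_0$. The hyperplane $H^\perp=\Phi(X)$ contains no definite matrix, so $H$ is semidefinite. It contains $\Phi(x_0)$, so $H$ is singular.

In (β), we may assume $\Phi(y_0)\succeq0$ after changing the sign of $J$. The positive definite cone then meets the interior of $C$ and avoids its boundary, so it lies in $C$. Let $H\ne0$ represent a functional that is nonnegative on $C$ and zero at the boundary point $\Phi(x_0)$. Then $H$ is positive semidefinite and singular, and $\operatorname{tr}(H\Phi(y))>0$ on $Y\setminus\{0\}$.

However, for $H=\pm hh^*$ the form $\pm(yh)^*J(yh)$ has only one positive and one negative eigenvalue. It cannot be definite on a two-dimensional space. This contradiction completes the proof. ∎

### C. Proof of Theorem III.1: (ii) implies (iii)

**Lemma A.3.** *Let $P\in\mathbb H_N$ be nonsingular and vanish on subspaces $E\ne\{0\}$ and $F$. There is a pair with $X\supset E$ and $Y\supset F$ such that every $(x,y)\in X\times Y$ with $P(x)=P(y)$ lies in $E\times F$.*

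*Proof.* Let $P$ have $n$ negative and $m$ positive eigenvalues, and let $E'$ be the $P$-orthogonal complement of $E$. The form induced on $E'/E$ is nonsingular, with $n-\dim E$ negative eigenvalues. Let $X$ be the preimage of a maximal negative definite subspace of $E'/E$. Then $\dim X=n$ and $P(x)\le0$ on $X$, with equality only on $E$. Construct $Y$ from $F$ in the same way, using a maximal positive definite subspace. ∎

Assume (ii) from now on.

**Step 1: the orbit condition.** Call $y$ *regular* if $\Phi(y)\ne0$ and $P(y)=0$ for some nonsingular $P\in\mathcal M$. The determinant is a nonzero polynomial on $\mathcal M$, so it vanishes identically on only finitely many hyperplanes. A vector that is not regular therefore has its moment at zero or on one of finitely many lines. The moments span $\mathcal M^*$ and $d\ge2$, so such vectors lie in a proper real algebraic set. Hence the regular vectors are dense.

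Let $y$ be regular, let $\hat g\in\widehat{\mathcal G}$, and put $x=\hat gy$. Apply Lemma A.3 with $E=\mathbb Cx$ and $F=\mathbb Cy$. The resulting pair has the match $(xx^*,yy^*)$, so by (ii) it is not uniformly robustly stable. Thus $\mathcal O(\mathcal G)$ contains a nonzero element of $X\times Y$, which must have the form $(\alpha x,\beta y)$.

Since $\Phi(x)=\Phi(y)\ne0$, we get $|\alpha|=|\beta|$, and hence $(x,y)\in\mathcal O(\mathcal G)$. Taking closures gives $\mathcal O(\widehat{\mathcal G})\subset\mathcal O(\mathcal G)$. The reverse inclusion is clear.

**Step 2: fifteen obstructions.** An *obstruction* for a structure consists of a nonsingular $P\in\mathcal M$ and subspaces $E\ne\{0\}$ and $F$ on which $P$ vanishes, such that $E,F$ have a mixed match but no pure match.

Abbreviate
$$
\mathsf S_k=\mathsf U_k^{1,0},\qquad\mathsf F_k=\mathsf U_k^{2,0},\qquad\mathsf L_k=\mathsf U_k^{1,1},\qquad\mathsf C_k=\mathsf C_k^1 .
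$$
In each item below, $E=\{x(a,b):a,b\in\mathbb C\}$. Semicolons separate the blocks, and the positive entries of $J$ come first. We put
$$
\Psi=\Phi(x(1,0))+\Phi(x(0,1)),\qquad\sigma=|a|^2-|b|^2,\qquad\kappa=\bar ab,\qquad\varrho=e^{2\pi j/3},
$$
and use the matrices
$$
e=\begin{bmatrix}a&b\end{bmatrix},\quad e'=\begin{bmatrix}a&-b\end{bmatrix},\quad
\ell_i=\begin{bmatrix}2a+\varrho^ib\\a-2\varrho^ib\end{bmatrix},\quad
R=\begin{bmatrix}a&b\\b&0\end{bmatrix},\quad R'=\begin{bmatrix}a&b&0\\b&0&a\end{bmatrix}.
$$
In a block $\mathsf L_1$, the moments of $e^T$ and $\ell_i$ are $\sigma$ and $3\sigma+8\operatorname{Re}(\varrho^i\kappa)$. In every item, substitution shows that $P$ vanishes on $E$ and $F$, and $P$ is nonsingular by Lemma II.2.

In the first four items, $F=\{0\}$.

| No. | Structure | $x(a,b)$ | $P$ |
|---|---|---|---|
| 1 | $2\mathsf C_1$ | $(a,b);\ (a+b,a-b)$ | $\operatorname{Im}(2\Phi_1+\Phi_2)$ |
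| 2 | $\mathsf C_1+2\mathsf L_1$ | $(a,b);\ e^T;\ \ell_0$ | $8\operatorname{Re}\Phi_1+3\Phi_2-\Phi_3$ |
| 3 | $4\mathsf L_1$ | $e^T;\ \ell_0;\ \ell_1;\ \ell_2$ | $9\Phi_1-\Phi_2-\Phi_3-\Phi_4$ |
| 4 | $\mathsf U_2^{2,1}$ | $\left[\begin{smallmatrix}a&0\\0&b\\b&a\end{smallmatrix}\right]$ | $\operatorname{tr}\Phi$ |

The moment is $(\kappa;\sigma-2j\operatorname{Im}\kappa)$ in item 1, and $\left[\begin{smallmatrix}\sigma&-\bar\kappa\\-\kappa&-\sigma\end{smallmatrix}\right]$ in item 4. In all four items, $\Phi(x)$ is an injective real-linear function of $(\sigma,\kappa)$. Hence $\Psi=0$, which gives a mixed match. There is no pure match, since $\sigma=\kappa=0$ forces $a=b=0$.

In the next six items, $F=\mathbb Cy$, where $\Phi(y)=\Psi$.

| No. | Structure | $x(a,b)$ | $P$ | $\Psi$ |
|---|---|---|---|---|
| 5 | $5\mathsf S_1$ | $a;\ b;\ a+b;\ a+\varrho b;\ a+\varrho^2b$ | $\Phi_3+\Phi_4+\Phi_5-3\Phi_1-3\Phi_2$ | $1;1;2;2;2$ |
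| 6 | $\mathsf C_1+3\mathsf S_1$ | $(a,b);\ a;\ b;\ a+b$ | $2\operatorname{Re}\Phi_1+\Phi_2+\Phi_3-\Phi_4$ | $0;1;1;2$ |
| 7 | $\mathsf F_2+\mathsf S_1$ | $R;\ a$ | $[\Phi_1]_{11}-[\Phi_1]_{22}-\Phi_2$ | $\operatorname{diag}(2,1);1$ |
| 8 | $\mathsf L_2+\mathsf S_1$ | $R;\ a$ | $\operatorname{tr}\Phi_1-\Phi_2$ | $\operatorname{diag}(0,1);1$ |
| 9 | $\mathsf L_3$ | $R'$ | $\operatorname{tr}\Phi$ | $\operatorname{diag}(0,1,-1)$ |
| 10 | $\mathsf C_2+2\mathsf S_1$ | $(e,[b\ \ 0]);\ a;\ a+b$ | $\operatorname{Re}\operatorname{tr}\left(\left[\begin{smallmatrix}2&1\\0&1\end{smallmatrix}\right]\Phi_1\right)+\Phi_2-\Phi_3$ | $\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right];1;2$ |

Such a $y$ exists. In each unitary block, $\Psi$ has no more positive or negative eigenvalues than $J$, and in each congruence block it has rank at most one. Thus there is a mixed match.

In these items, $\Phi(x)$ is an injective real-linear function of $(|a|^2,|b|^2,\kappa)$, and $\Psi$ is its value at $(1,1,0)$. The equation $\Phi(x)=\Phi(\lambda y)$ therefore gives $|a|=|b|=|\lambda|$ and $\bar ab=0$. So there is no pure match.

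In the last five items, $F=\{y(a,b):a,b\in\mathbb C\}$.

| No. | Structure | $x(a,b)$ | $y(a,b)$ | $P$ |
|---|---|---|---|---|
| 11 | $\mathsf F_3$ | $R'$ | $\left[\begin{smallmatrix}a&b/\sqrt2&b/\sqrt2\\b&a/\sqrt2&-a/\sqrt2\end{smallmatrix}\right]$ | $[\Phi]_{11}-[\Phi]_{22}-[\Phi]_{33}$ |
| 12 | $\mathsf S_2+\mathsf C_2$ | $e;\ (e,e)$ | $e;\ ([a,\ a+b],[a-b,\ b])$ | $\operatorname{tr}\Phi_1-\operatorname{Re}\operatorname{tr}\Phi_2$ |
| 13 | $2\mathsf S_2+2\mathsf S_1$ | $e;\ e;\ a;\ b$ | $e;\ e';\ b;\ a$ | $\operatorname{tr}(\Phi_1+\Phi_2)-2\Phi_3-2\Phi_4$ |
| 14 | $2\mathsf S_2+\mathsf C_1$ | $e;\ e;\ (a+b,a-b)$ | $e;\ e';\ (a+b,b-a)$ | $2\operatorname{tr}(\Phi_1-\Phi_2)+\operatorname{Im}(2[\Phi_2]_{12}+\Phi_3)$ |
| 15 | $3\mathsf S_2$ | $e;\ e;\ e$ | $e;\ e';\ [b\ \ a]$ | $\operatorname{tr}(2\Phi_1-\Phi_2-\Phi_3)$ |

Here $\Phi(y(1,0))+\Phi(y(0,1))=\Psi$, which gives a mixed match. The five values of $\Psi$ are $\operatorname{diag}(2,1,1)$, $(I;I)$, $(I;I;1;1)$, $(I;I;0)$ and $(I;I;I)$. The following relations hold on $E$.

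- Item 11: $[\Phi]_{13}=\overline{[\Phi]_{12}}$ and $[\Phi]_{23}=0$. On $F$, the entries $[\Phi]_{12},[\Phi]_{13},[\Phi]_{23}$ are $\sqrt2\operatorname{Re}\kappa$, $\sqrt2j\operatorname{Im}\kappa$ and $-\sigma/2$.
- Item 12: $\Phi_2=\Phi_1$. On $F$, $\Phi_2-\Phi_1=\left[\begin{smallmatrix}-\kappa&0\\\sigma-\kappa&\kappa\end{smallmatrix}\right]$.
- Item 13: $\Phi_2=\Phi_1$ and $\Phi_3=[\Phi_1]_{11}$.
- Item 14: $\Phi_2=\Phi_1$ and $\operatorname{Re}\Phi_3=[\Phi_1]_{11}-[\Phi_1]_{22}$.
- Item 15: $\Phi_1=\Phi_2=\Phi_3$.

In each item, $y(a,b)$ satisfies these relations only if $\sigma=\kappa=0$, that is, only if $y=0$. Moreover, $\Phi$ has no zero on $E\setminus\{0\}$. So there is no pure match.

**Step 3: passing to larger structures.** Say that a structure *contains* another if the second is obtained by a sequence of the following restrictions of the signal space:

- deleting a block, or a row or column of a block (in both $u$ and $v$ for a congruence block);
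- setting $u=v$ in $\mathsf C_1$, which gives $\mathsf S_1$;
- taking $u,v$ diagonal in $\mathsf C_2^2$, which gives $2\mathsf C_1$.

By (5), each restriction maps the multipliers of the larger structure onto those of the smaller one, and every nonsingular multiplier has a nonsingular extension. On the smaller signal space, the two structures therefore have the same matches. Hence obstructions pass to the larger structure.

Suppose the structure of $\mathcal G$ contains one of items 1–15. Lemma A.3 then gives a pair with a mixed match and no pure match, and this pair is uniformly robustly stable. For items 5–15, both parts of the match are nonzero, which contradicts (ii).

For items 1–4, we perturb the pair. Let $V_0$ be the signal space of the item. Since $F=\{0\}$, we may take for $Y$ any maximal subspace on which $P$ is positive definite. We choose one that contains a nonzero $y\in V_0$.

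Within the structure of the item, consider the map $(x^1,x^2)\mapsto\Phi(x^1)+\Phi(x^2)$ on $V_0^2$. It vanishes at $(x(1,0),x(0,1))$, and it is a submersion there. Indeed, a multiplier that annihilates the range of its derivative has $E$ in its kernel. In these items $d=4$ and $\Phi(E)$ is three-dimensional, so that multiplier is a multiple of the nonsingular $P$, and hence zero.

For small $t>0$, we can therefore find $x^1,x^2$ near $x(1,0),x(0,1)$ with $\Phi(x^1)+\Phi(x^2)=t\Phi(y)$. Move $X$ slightly so that it contains them. The new pair is still uniformly robustly stable, and it has a mixed match with both parts nonzero. This again contradicts (ii).

**Step 4: the remaining structures.** We now know that the structure contains none of items 1–15. By item 1, it has at most one congruence block, and that block is scalar or has $k=1$.

Suppose some unitary block has $w\ge2$ and $k\ge2$. It contains $\mathsf F_k$ or $\mathsf L_k$. Every block contains $\mathsf S_1$, so by items 7 and 8 there is no other block. By items 9 and 11, $k=2$. By item 4, the block is definite or has $w=2$. This is type IV.

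Otherwise, every block with $k\ge2$ is scalar. Suppose one of them is a congruence block. By item 10 there is at most one other block, and by item 12 it has $k=1$. This is type III.

It remains to consider the case where all blocks with $k\ge2$ are scalar unitary blocks. By item 15 there are at most two of them. If there are two, item 14 excludes a congruence block and item 13 allows at most one further block. This is type III.

If there is at most one, let $f$ be the number of unitary blocks and $c\le1$ the number of congruence blocks. Items 5 and 6 give $f+2c\le4$. If one block has $k\ge2$, the others have total weight $f-1+2c\le3$, which is type II. If no block has $k\ge2$, then $d=f+2c$. For $d\le3$ this is type I. For $d=4$, items 2 and 3 show that some unitary block is definite, which is type II. ∎

### D. Proof of Corollary III.4

Here the orbit condition says that $\mathcal G$ and $\widehat{\mathcal G}$ have the same orbits. We show that, for types I–IV, this is equivalent to (a) and (b).

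Assume (a) and (b). In types I–III, every block with $w\ge2$ has $k=1$, and both $SU(w)$ and $Sp(w/2)$ are transitive on the unit sphere. We can therefore match the action of any $\hat g$ on a given vector, first on the scalar blocks and then on each remaining block. In type IV, $\mathbb T\,SU(w)=\mathbb U_w$ gives $\mathcal G=\widehat{\mathcal G}$.

Conversely, equality of orbits gives (a) directly. The orbits are connected, so they are also the orbits of the identity component $\mathcal G_0$. Hence $\mathcal G_0$ is transitive on the unit sphere of $\mathbb C^w$ in each block.

By the classification of Montgomery–Samelson and Borel [17], [18], a closed connected subgroup of $\mathbb U_w$, $w\ge2$, that is transitive on the sphere has commutator subgroup $SU(w)$ or a conjugate of $Sp(w/2)$. So exactly one simple factor of $\mathcal G_0$ acts nontrivially on each nonscalar block, and the center acts on that block by scalars.

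Suppose the same simple factor acted on two blocks. The two representations would be equivalent or dual, and would admit a nonzero invariant sesquilinear or bilinear pairing. Its modulus would be $\mathcal G_0$-invariant but not constant on the product of the two unit spheres, contradicting equality of orbits.

Finally, $Sp(w/2)$ with $w\ge4$ cannot occur when $k=2$, because the modulus of the symplectic pairing of two orthonormal columns is not constant. Since $Sp(1)=SU(2)$, this proves (b). ∎
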